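# How Many Particles Does SVGD Need? Linear and Quadratic Thresholds for the Variance in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) with $n$ particles underestimates the variance of a $d$-dimensional Gaussian when $n<d$. Ba et al. (2022) computed the deficit under a near-orthogonality assumption. We drop that assumption and ask how many particles make every stable equilibrium correct, with the median bandwidth recomputed along the flow. The answer depends on the kernel. For kernels that mix at least two Gaussian scales, such as the inverse multiquadric, stable equilibria with bounded normalized fourth moment recover the typical shell of the target if and only if $n/d\to\infty$. For the Gaussian RBF kernel the threshold is quadratic. The condition $n/d^2\to\infty$ suffices, whereas throughout $d\ll n\le d^2/\log^{13}d$ we construct attracting equilibria whose variance converges to an explicit wrong value. Without any moment condition, we also show that stable equilibria lose at most $O(d/n+1/d)$ of the variance. For the RBF kernel, the rate $d/n$ is attained.

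## 1 Introduction

SVGD (Liu and Wang, 2016) approximates a distribution by deterministic particles that follow a kernel-smoothed score and repel one another. In high dimensions the resulting cloud is often too narrow (Zhuo et al., 2018), so it matters how many particles are needed before its spread can be trusted.

Ba et al. (2022) studied this *variance collapse* for the target $\mathcal N(0,I_d)$, a radial kernel with profile $f$, and the median bandwidth. They assumed that $d/n\to\gamma>1$ and that the equilibrium particles have almost equal norms and cosines $o(d^{-1/2})$. They then showed that the dimension-averaged variance satisfies
$$v\to \frac1\gamma\cdot\frac{f'(1)}{f(1)-f(0)}. \tag{1}$$
This indicates that $n$ must grow at least linearly in $d$, and their experiments suggest an error of order $d/n$ for larger $n$. Their assumption cannot cover that regime, since among $n\ge 2d$ vectors some cosine has absolute value at least $(2d)^{-1/2}$.

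**Our Contribution.** We keep the same target and bandwidth rule, and replace near-orthogonality by dynamical stability.

- In Section 3 we prove that every stable equilibrium has $v\ge(1-C/d)/(1+Cd/n)$, for all $n$ and $d$.
- In Section 4 we show, under a moment bound, that $n\gg d$ is necessary and sufficient for multi-scale kernels, and that $n\gg d^2$ is sufficient for all kernels in our class.
- In Section 5 we prove our main result. For the Gaussian RBF kernel, SVGD has attracting equilibria with the wrong variance up to $n=d^2/\log^{13}d$, and we compute that variance exactly. This raises the number of particles needed to exclude a wrong variance from $d$ to $d^{2-o(1)}$. The exponent $2$ is optimal under the moment bound.

## 2 Background

We write $a\ll b$ if $a/b\to0$ and $a\sim b$ if $a/b\to1$. We set $E_k(t)=\sum_{\ell\ge k}t^\ell/\ell!$.

### 2.1 Kernels and Stein Discrepancy

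- **(A1) Gaussian Target.** The target is $\mathcal N(0,I_d)$.
- **(A2) Kernel Function.** $k(x,y)=f(|x-y|^2/2h)$, where $f(r)=\int e^{-\theta r}d\nu(\theta)$ for a fixed probability measure $\nu\ne\delta_0$ on $[0,\infty)$ with finite second moment.

By Schoenberg (1938), (A2) covers all normalized, nonconstant, sufficiently smooth radial kernels that are positive definite in every dimension. We call $f$ *multi-scale* if the support of $\nu$ contains two positive points. The inverse multiquadric (IMQ) and log-inverse kernels are multi-scale. The Gaussian RBF kernel $f(r)=e^{-r}$ is not.

Let $\mathbb E$ denote the average over particles. The kernel Stein discrepancy (KSD) is the supremum of $\mathbb E[\nabla\cdot u(x)-x\cdot u(x)]$ over vector fields $u$ in the unit ball of the RKHS of $k$. Its square is linear in $k$.

### 2.2 SVGD and Its Equilibria

For $X=(x_1,\dots,x_n)$ with $n\ge2$, the squared median bandwidth is $h=\frac12\operatorname{Med}_{i<j}|x_i-x_j|^2$. Put $r_{ij}=|x_i-x_j|^2/2h$. On $\{h>0\}$, SVGD is the locally Lipschitz flow
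$$\dot x_i=F_i(X)=\frac1n\sum_j\Big[-f(r_{ij})x_j-f'(r_{ij})\frac{x_i-x_j}{h}\Big].\tag{2}$$
Our object of study is $v=\frac1{nd}\sum_i|x_i-\bar x|^2$, whose correct value is $1$.

An *equilibrium* is a zero of $F$. It is *stable* if it is Lyapunov stable for (2). It is *attracting* if, in addition, every trajectory starting nearby converges exponentially to a rotated copy of it. The median is recomputed along these trajectories.

## 3 Connecting Stability with the Variance

A flow cannot expand volume near a stable equilibrium. To express this for SVGD, set
$$g_{ij}=|f'(r_{ij})|\Big(\frac dh-r_{ij}\Big)-\frac{2r_{ij}f''(r_{ij})}{h},\qquad \varrho^2=\mathbb E|x|^2 .$$

**Lemma 1.** *Given (A1–2), every equilibrium has $\mathrm{KSD}^2=n^{-2}\sum_{i,j}g_{ij}$. Every stable equilibrium satisfies*
$$\frac1n\sum_{i\ne j}g_{ij}\le d+C\Big(\frac{\varrho}{\sqrt h}+\frac1h\Big),\tag{3}$$
*where $C$ depends only on $f$. The initial conditions that converge to an equilibrium violating (3) form a Lebesgue null set.*

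**Theorem 2.** *Given (A1–2), there is a constant $C$ depending only on $f$ such that, for all $n$ and $d$, every stable equilibrium satisfies*
$$v\ge\frac{1-C/d}{1+Cd/n}.$$

**Remark.** For $n<d$ this bound has the order of (1). For $d\le n\le d^2$ it gives the $O(d/n)$ bound on underestimation that Ba et al. proposed from simulations. Theorems 2 and 3 use stability only through (3). They therefore also apply, almost surely, to any equilibrium reached from a random initialization with a density.

## 4 SVGD Beyond the Proportional Limit

The target concentrates on the sphere of radius $\sqrt d$. We call a sequence of configurations with $d\to\infty$ *accurate* if
$$\mathbb E\big||x|^2/d-1\big|\to0\qquad\text{and}\qquad|\bar x|^2/d\to0 .$$
Accuracy implies $v\to1$. To prove accuracy we use a moment condition, which the target itself satisfies with $M=3$.

- **(A3) Bounded Moment.** $\mathbb E|x|^4\le Md^2$ for a fixed $M$.

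**Theorem 3.** *Given (A1–2), consider a sequence of stable equilibria with $d\to\infty$.*

1. *If it is accurate, then $n/d\to\infty$.*
2. *If $f$ is multi-scale, (A3) holds and $n/d\to\infty$, then it is accurate.*
3. *If (A3) holds and $n/d^2\to\infty$, then it is accurate.*

*If moreover $\max_i|x_i|^2=O(d)$, then $|v-1|=O(\sqrt{d/n}+1/d)$ in case 2 and $|v-1|=O(d/\sqrt n+1/d)$ in case 3.*

When $n\gg d$, each Gaussian scale in the kernel enforces one weighted constraint on the particle norms. Two such constraints force the norms to concentrate. We show next that one constraint does not.

## 5 The Pitfall of the Gaussian RBF Kernel

### 5.1 Attracting Equilibria with the Wrong Variance

**Theorem 4.** *Assume (A1) and let $f(r)=e^{-r}$. Fix $\varphi\in[0,\frac14]$ and $\beta\in[1,\frac32]$, and put $\eta=e^{-(\beta-1)/2}$. Let $d_0\to\infty$ and $d_0\ll n_0\le d_0^2/\log^{13}d_0$.*

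*Then, for large $d_0$, there are $n\sim n_0$, $d\sim d_0$ and an attracting equilibrium of $n$ particles in $\mathbb R^d$ such that $\max_i|x_i|^2\le2d$, the cosines between distinct particles tend to $0$ uniformly, and*
$$v\to1+\frac{\varphi(1-\varphi)(\beta-1)(1-\eta)}{1-\varphi+\varphi\beta\eta}.\tag{4}$$
*For $\varphi=0$, all particles have the same norm and*
$$v=1-\Big(e-\frac52+o(1)\Big)\frac dn.\tag{5}$$

The limit in (4) takes every value in $[1,1.019]$. In this regime, therefore, stability and vanishing cosines do not determine the variance, and the error need not vanish as $n/d\to\infty$. For stable equilibria satisfying (A3), the two theorems give the following picture.

| Kernel | $n=O(d)$ | $d\ll n\le d^2/\log^{13}d$ | $n\gg d^2$ |
|---|---|---|---|
| Multi-scale | none accurate | all accurate | all accurate |
| Gaussian RBF | none accurate | some accurate, others with $\lim v>1$ | all accurate |

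**Remark.** Any initialization with an everywhere positive density converges to a rotated copy of one of these equilibria with positive probability. We do not claim that this probability is large. By Theorem 3, adding a second Gaussian scale with any fixed positive weight restores the linear threshold.

The equilibria consist of many blocks in mutually orthogonal subspaces. Most blocks have squared radius $h$, and a fraction $\varphi$ of the particles have squared radius about $\beta h$. Each block is built from the characters of an almost sum-free subset of a finite group (Appendix B). This almost cancels the contribution of the third moment tensor to the force, while keeping its contribution to the Jacobian. The resulting stability margin lets the two radii coexist (Appendix C).

### 5.2 The Optimal Deficit on a Single Shell

The constant in (5) is the best possible among nearly orthogonal equilibria of equal norm.

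**Proposition 5.** *Given (A1–2) and $d\ll n\ll d^2$, consider equilibria whose particles have equal norms and uniformly vanishing cosines. Then*
$$v\le1-(c_f-o(1))\frac dn,\qquad c_f=\frac{f(0)-f(1)+f'(1)-f''(1)/2}{|f'(1)|}>0 .$$
*For the RBF kernel, $c_f=e-5/2$.*

## 6 Related Works

**Guarantees for SVGD.** The closest work is Ba et al. (2022). We do not rederive their constant for $n<d$. Banerjee et al. (2025) proved time-averaged KSD rates of order $n^{-1/2}$ for a fixed kernel, and Liu et al. (2026) extended the discrete-time analysis to a class that includes Gaussian targets. The link between divergence and KSD in Lemma 1 comes from Banerjee et al.; we apply it locally and account for the median. Theorem 4 shows that a vanishing KSD can coexist with a wrong variance when $d$ grows. Gorham and Mackey (2017) advocated the IMQ kernel for its tails, and Ai et al. (2021) proposed SVGD with several kernels.

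**Point Configurations.** Orthogonal sums of simplices occur as local minima of the logarithmic energy (Dragnev and Musin, 2019). Our blocks adapt Kopparty's (2011) construction of triangle-free Cayley graphs, which keeps a sum-free subset of each line of a cone. Conlon (2017) used a related random thinning. Caps built recursively or from parabolas over extension fields are classical (Davydov and Östergård, 2001; Giulietti, 2007). We prove the additional spectral estimates that stability requires.

## 7 Conclusion

Under a moment bound, the number of particles that makes every stable equilibrium accurate is linear in $d$ for multi-scale kernels. For the Gaussian RBF kernel it is quadratic, up to logarithms. Our results concern the continuous-time flow and do not assert that every trajectory converges. It remains open to remove (A3), to close the logarithmic gap, and to identify the equilibria selected by a typical initialization.

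---

## A Proof of the General Bounds

By (A2), $f(0)=1$ and $r|f'(r)|\le1$. The functions $rf''$ and $\sqrt r\,(rf''+|f'|)$ are bounded. At least half of the pairs have $r_{ij}\le1$, and at least half have $r_{ij}\ge1$. Writing $\operatorname{avg}$ for the average over $i\ne j$, we get
$$\operatorname{avg}r_{ij}=\frac{n}{n-1}\frac{dv}{h},\qquad h\le4dv,\qquad\operatorname{avg}|f'(r_{ij})|\ge\tfrac12|f'(1)|.\tag{6}$$

### A.1 Proof of Lemma 1

Let $\phi(x)$ be the right side of (2) with $x_i$ replaced by a free point $x$. The standard closed form of the KSD is $\mathrm{KSD}^2=\mathbb E[\nabla\cdot\phi-x\cdot\phi]$. At equilibrium $\phi(x_i)=0$. Differentiate $\phi$ and symmetrize in $i,j$, which replaces $(x_i-x_j)\cdot x_j$ by $-hr_{ij}$. This proves the first claim.

With $h$ frozen, the same computation gives $\operatorname{div}F=-d+\frac1n\sum_{i\ne j}g_{ij}$. Outside a null set all pairwise distances are distinct. There $h$ locally involves at most two pairs, and $\sum_i|\nabla_ih|\le2\sqrt{2h}$. Also,
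$$\partial_hF_i=\frac1{nh}\sum_j\Big[r_{ij}f'(r_{ij})x_j+\big(r_{ij}f''(r_{ij})+f'(r_{ij})\big)\frac{x_i-x_j}h\Big].$$
So the dependence on the median changes the divergence by at most $C(\varrho/\sqrt h+1/h)$.

Let $B$ be a closed ball in the open set where (3) fails. Then $\operatorname{div}F\ge c>0$ almost everywhere on $B$. Let $B_\infty$ be the set of points whose forward orbit stays in $B$. By Liouville's formula, its image at time $t$ has volume at least $e^{ct}|B_\infty|$. Hence $B_\infty$ is null, so the center of $B$ is not a stable equilibrium.

A trajectory converging to a point that violates (3) lies, at some integer time, in one of countably many such sets $B_\infty$. The flow is locally bi-Lipschitz, so the last claim follows. ∎

### A.2 Proof of Theorem 2

We may assume $v\le1$. Summing (2) over $i$ gives $\sum_j\big(\sum_if(r_{ij})\big)x_j=0$, so the origin lies in the convex hull of the particles. Hence $|\bar x|^2\le\max_j|x_j-\bar x|^2\le nd$. It follows that $\varrho^2\le2nd$ and $\varrho/\sqrt h\le d+n/h$. Now (3) yields
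$$\operatorname{avg}\big[|f'(r_{ij})|(d/h-r_{ij})\big]\le C(d/n+1/h).$$
Both factors decrease in $r_{ij}$, so the average of the product is at least the product of the averages. By (6),
$$1-\frac n{n-1}v\le C\Big(\frac hn+\frac1d\Big)\le C\Big(\frac{4dv}n+\frac1d\Big).$$
Use $n/(n-1)\le1+2d/n$ and rearrange. ∎

### A.3 Proof of Theorem 3

Suppose first that $\varrho^2=O(d)$ and $d=O(n)$. Then (3) and (6) give
$$\tfrac12|f'(1)|\,\frac dh\le C\Big(1+\frac1h+\frac1n\sqrt{d/h}\Big),$$
so $d/h=O(1)$. Together with (6) and Lemma 1, this shows
$$h\asymp d,\qquad \mathrm{KSD}^2=O(d/n).\tag{7}$$

**Parts 2 and 3.** Here (7) applies. Write $\mathrm{KSD}^2=\int\mathrm{KSD}_\theta^2\,d\nu(\theta)$, where $\mathrm{KSD}_\theta$ belongs to the profile $e^{-\theta r}$. Every fixed compact interval in $(0,\infty)$ of positive $\nu$-mass contains a $\theta$ with $\mathrm{KSD}_\theta^2=O(d/n)$.

Put $\tau=\theta d/2h\asymp1$ and $s=|x|^2/d$. The RKHS of this Gaussian kernel has the orthonormal basis $(2\tau/d)^{|\alpha|/2}x^\alpha e^{-\tau s}/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. Thus the fields $\mathbf e\,e^{-\tau s}$ (with $\mathbf e$ a unit vector), $xe^{-\tau s}$ and $xse^{-\tau s}$ have norms $1$, $O(d)$ and $O(d^{3/2})$. Their images under $u\mapsto\nabla\cdot u-x\cdot u$ are $e^{-\tau s}$ times, respectively,
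$$-(1+2\tau/d)\,\mathbf e\cdot x,\qquad d(1-s)-2\tau s,\qquad ds(1-s)+2s-2\tau s^2 .$$
Consequently $|\mathbb E\,xe^{-\tau s}|=O(\sqrt{d/n})$, and
$$\mathbb E\,(s-1)e^{-\tau s}=O\big(\sqrt{d/n}+1/d\big),\qquad \mathbb E\,(s-1)^2e^{-\tau s}=O\big(d/\sqrt n+1/d\big).\tag{8}$$

If $f$ is multi-scale, choose two disjoint intervals. They give $\tau_1<\tau_2$ with $\tau_2-\tau_1\asymp1$, and the first estimate in (8) implies
$$\mathbb E\,(s-1)\big(e^{-\tau_1(s-1)}-e^{-\tau_2(s-1)}\big)=O\big(\sqrt{d/n}+1/d\big).$$
This integrand and the second one in (8) are nonnegative. Each is at least $c_L(s-1)^2$ on any fixed interval $[0,L]$. Since $\mathbb Es^2\le M$, we obtain $\mathbb E|s-1|\to0$ in both parts. Moreover,
$$|\bar x|/\sqrt d\le O(n^{-1/2})+\mathbb E\,\sqrt s\,\big|1-e^{-\tau(s-1)}\big|\to0 .$$

If $s$ is bounded, these estimates bound $\mathbb E(s-1)^2$ and $|\bar x|^2/d$ by the stated rate. The rate for $v=\mathbb Es-|\bar x|^2/d$ then follows from $|\mathbb E(s-1)|\le e^\tau|\mathbb E(s-1)e^{-\tau s}|+C\,\mathbb E(s-1)^2$.

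**Part 1.** At any equilibrium, $\sum_ix_i\cdot F_i=0$ reads
$$Z:=\frac1{n^2}\sum_{i,j}f(r_{ij})\,x_i\cdot x_j=\frac1{n^2}\sum_{i,j}r_{ij}|f'(r_{ij})|\le1 .\tag{9}$$
Put $t_{ij}=x_i\cdot x_j/h$, $\beta_i=t_{ii}$ and $w_i=e^{-\theta\beta_i/2}$. Then $Z=hn^{-2}\int\sum_{i,j} w_iw_jt_{ij}e^{\theta t_{ij}}\,d\nu$. Expand
$$te^{\theta t}=t+\theta t^2+\tfrac12\theta^2t^3+tE_3(\theta t).$$
Each of the first three terms has a nonnegative weighted sum, by the Schur product theorem. The last term is nonnegative for every real $t$. Cauchy–Schwarz applied to the eigenvalues of $\sum_i w_ix_ix_i^\top$ gives $\sum w_iw_jt_{ij}^2\ge(\sum w_i\beta_i)^2/d$. Keeping this term and the diagonal of the last one, we get
$$Z\ge\frac hd\int\theta\,(\mathbb E\,w_i\beta_i)^2d\nu+\frac hn\,\mathbb E\,\beta_i\Psi(\beta_i),\qquad\Psi(b)=\int e^{-\theta b}E_3(\theta b)\,d\nu .\tag{10}$$
The function $\Psi$ is continuous, positive and increasing on $(0,\infty)$, and $\Psi(1)=c_f|f'(1)|$.

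Suppose an accurate sequence has $n\le Ld$ along a subsequence. Since $h=O(d)$, the last term in (10) is at least $cd/n$. So $d=O(n)$, and (7) applies. Pass to a subsequence with $d/h\to b\in(0,\infty)$.

For random indices $i,j$, accuracy gives $\beta_i\to b$ in probability. The quadratic term in $Z$ gives
$$n^{-2}\sum_{i,j}\big|f'\big(\tfrac{\beta_i+\beta_j}2\big)\big|\,t_{ij}^2\le1/h,$$
so $t_{ij}\to0$ in probability. Hence $r_{ij}\to b$ in probability, and the median rule forces $b=1$. Now (9) gives $Z\to|f'(1)|$. But (10) and Fatou's lemma give $\liminf Z\ge|f'(1)|+\Psi(1)/L$, a contradiction. ∎

### A.4 Proof of Proposition 5

We may assume $v\ge1/2$. All $\beta_i$ equal a common $\beta$, and the median rule gives $\beta\to1$. Since $v\le h\beta/d$, we have $h\ge d/3$ eventually.

The expansion of $Z$ shows that $n^{-2}\sum t_{ij}$ and $n^{-2}\sum t_{ij}^2$ are nonnegative and $O(1/d)$. The function $\psi(r)=r|f'(r)|$ is bounded, and smooth near $1$. Hence $\psi(\beta-t)\le\psi(\beta)-\psi'(\beta)t+Ct^2$ for $|t|\le\beta$. So (9) gives $Z\le\psi(\beta)+O(1/d)$, while (10) gives $Z\ge v[\psi(\beta)+\Psi(\beta)d/n]$. The claim follows because $1/d\ll d/n\ll1$. ∎

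## B Construction of Almost Sum-Free Sets

Let $G$ be a finite abelian group and let $A=-A\subset G\setminus\{0\}$. Write $r_A(x)$ for the number of pairs $(a,b)\in A^2$ with $a+b=x$. For $z\in G$, define the symmetric matrix
$$L^A_z(a,b)=1_A(z-a-b),\qquad a,b\in A\setminus\{z\}.$$

**Proposition 6.** *As $R_0\to\infty$, there are such pairs $(G,A)$, with $N=|G|$ odd and $m=|A|$, for which*
$$R:=N/m\sim R_0,\qquad D:=m^2/N\to\infty,\qquad D\le(\log R_0)^{12+o(1)},$$
*and the following hold uniformly.*

*(a) $r_A(x)=o(D)$ for $x\in A$, and $r_A(x)\sim D$ for $x\notin A\cup\{0\}$.*

*(b) $L^A_z\succeq-o(D)$ for all $z\in G$.*

Throughout this appendix, $p$ is a large prime and $q=p^4$.

### B.1 The Seed

Let $Q$ be an elliptic quadratic form on $\mathbb F_p^4$ with polar form $B$, and let $I=\{x\neq0:Q(x)=0\}$. We use the following classical facts (Brouwer and Van Maldeghem, 2022).

- The projective quadric has $p^2+1$ points, no three collinear.
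- For $x\ne0$, the plane $x^\perp$ contains one of these points if $Q(x)=0$, and $p+1$ otherwise.
- $r_I=p-2$ on $I$, and $r_I=p(p-1)$ off $I\cup\{0\}$.

We claim that
$$L_z^I\succeq-O(p^{3/2})\qquad(z\ne0).\tag{11}$$
For a nontrivial additive character $\psi$ of $\mathbb F_p$, the intersection numbers give
$$1\{Q(x)=0\}=p\,1\{x=0\}+\frac{p-1}{p^2}-\frac1{p^2}\sum_{g\in I}\psi(B(g,x)).$$
Let $\xi\in\mathbb R^I$ have sum zero, and put $\hat\xi(g)=\sum_a\xi_a\psi(B(g,a))$. For $a,b\in I$, we have $Q(a-b)=0$ exactly when $a$ and $b$ are proportional. The matrix $1\{Q(a-b)=0\}$ is thus positive semidefinite, and taking $x=a-b$ gives $p^{-2}\sum_{g\in I}|\hat\xi(g)|^2\le p|\xi|^2$.

Taking $x=z-a-b$ now bounds the form of $L^I_z$ on zero-sum vectors by $(2p+1)|\xi|^2$ in absolute value. All but $r_I(z)\le p^2$ rows of $L_z^I$ have sum $p^2+O(p)$, and the others have sum $O(p)$. So the constant unit vector $\mathbf e$ satisfies $|L_z^I\mathbf e-p^2\mathbf e|=O(p^{3/2})$. These two bounds prove (11).

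### B.2 The Cone

Define $\mathcal C_k\subset\mathbb F_q^k$ for $k=1,3,7,\dots$, starting from $\mathcal C_1=\mathbb F_q^*$. Identify $\mathbb F_q^k$ with $E=\mathbb F_{q^k}$, and $\mathbb F_q^{2k+1}$ with $\mathbb F_q\times E\times E$. Regard $\mathcal C_k$ as a subset of $W=\{0\}\times\{0\}\times E$, and put
$$P=\{y(1,x,x^2):y\in\mathbb F_q^*,\ x\in E\},\qquad \mathcal C_{2k+1}=P\cup \mathcal C_k .$$
Each coset of $W$ contains at most one element of $P$, and $W$ itself contains none. By a *line* we mean a one-dimensional $\mathbb F_q$-subspace with $0$ removed.

**Lemma 7.** *The set $\mathcal C_k$ is a union of lines, any three of which are independent. Moreover, $|r_{\mathcal C_k}(z)-q|\le3$ for $z\ne0$, and $L_z^{\mathcal C_k}\succeq-O(k\sqrt q)$ for all $z$.*

*Proof.* For $k=1$, the count is $q-2$, and $L_z$ is the all-ones matrix minus a matrix of norm at most $1$. We pass from $k$ to $2k+1$.

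*Independence.* Three lines of $P$ are independent by the Vandermonde determinant. The other cases follow by reducing modulo $W$ and by induction.

*Counting.* Let $\chi$ be the quadratic character of $E$. Since $k$ is odd, it restricts to the quadratic character of $\mathbb F_q$. Consider representations $z=(z_0,z_1,z_2)=\sum_{i=1}^2y_i(1,x_i,x_i^2)$.

If $z_0\ne0$, they correspond to solutions $(y_1,y_2,x_1-x_2)$ of
$$y_1+y_2=z_0,\qquad y_1y_2(x_1-x_2)^2=z_0z_2-z_1^2 .$$
Since $\sum_y\chi(y(z_0-y))=-\chi(-1)$, there are between $q-3$ and $q-1$ of them. If $z_0=0\ne z_1$, there are $q-1$. If $z\in W\setminus\{0\}$, there are none, and induction counts the pairs in $\mathcal C_k$. Mixed pairs contribute at most $2$, and only when $z\notin W$.

*The spectral bound.* All row sums of $L_z$ are at most $q+3$. At most one index $a_0\in P$ has $z-a_0\in W$. Its row and column have norm $O(\sqrt q)$, and we remove them.

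The $P\times \mathcal C_k$ block then has at most one nonzero entry per row, so its norm is $O(\sqrt q)$. The $\mathcal C_k\times \mathcal C_k$ block equals $L_z^{\mathcal C_k}$ if $z\in W$, and has norm at most $1$ otherwise. The $P\times P$ block differs from $1_{P\cup W}(z-a-b)$ by a matrix of norm at most $1$. It therefore suffices to show that, for real $\xi$ supported on $\{a\in P:z-a\notin W\}$,
$$\sum_{a,b}1_{P\cup W}(z-a-b)\xi_a\xi_b\ge-\frac{\sqrt q}{q-1}\sum_ar_{P\cup W}(z-a)\xi_a^2,\tag{12}$$
because $r_{P\cup W}\le q+3$ off $W$.

For $u=(u_0,u_1)\in V=\mathbb F_q\times E$, let $\Phi(u)=(u_0^2,u_0u_1,u_1^2)$. As $k$ is odd, the map $(y,u)\mapsto y\Phi(u)$ is exactly $(q-1)$-to-one from $\mathbb F_q^*\times V$ onto $P\cup W$. Choose independently and uniformly a scalar $c\in\mathbb F_q^*$, a linear map $\pi:\mathbb F_q^3\to V$, and an orthogonal basis $e_1,e_2,e_3$ of $\mathbb F_q^3$ for the dot product. Put
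$$y_i=\frac c{e_i\cdot e_i},\qquad a_i=y_i\Phi(\pi e_i).$$

The number of bases with Gram matrix $\operatorname{diag}(c/y_i)$ is $|O_3(\mathbb F_q)|$ if $cy_1y_2y_3$ is a square, and zero otherwise. Summing over $c$ shows that $(y_1,y_2,y_3)$ is uniform. Given $c$ and the basis, the $\pi e_i$ are independent and uniform. Hence $a_1,a_2,a_3$ are independent and uniform on $P\cup W$. Their sum depends only on $(c,\pi)$, because $\Phi$ is quadratic and $\sum_ie_ie_i^\top/(e_i\cdot e_i)$ is the identity.

Given $(c,\pi)$, each $a_i$ is the same function of the projective point $[e_i]$. The pair $([e_1],[e_2])$ is uniform among orthogonal pairs of non-isotropic points, and each such point has at least $q-1$ partners. The orthogonality matrix $\mathsf O$ of the projective plane has row sums $q+1$ and satisfies $\mathsf O^2=q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. Thus $\mathsf O\succeq-\sqrt q$, and
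$$\mathsf E[\xi_{a_1}\xi_{a_2}\mid c,\pi]\ge-\frac{\sqrt q}{q-1}\,\mathsf E[\xi_{a_1}^2\mid c,\pi].$$
Multiply by $1\{a_1+a_2+a_3=z\}$ and take expectations to obtain (12). ∎

### B.3 Proof of Proposition 6

*Parameters.* Take the largest $K\in\{1,3,7,\dots\}$ with $p_0:=R_0^{1/(2K-1)}\ge\log^3R_0$. Then $K\to\infty$, $K\le p_0^{1/3}$ and $p_0\le(\log R_0)^{6+o(1)}$. For large $p_0$ there is a prime $p\in[p_0-p_0^{0.525},p_0]$ (Baker et al., 2001), and it satisfies $p^{2K-1}\sim R_0$.

Let $G=\mathbb F_q^K$ and $\mathcal C=\mathcal C_K$. For each line $\ell\subset \mathcal C$, independently choose a uniform $\mathbb F_p$-linear isomorphism $\mathbb F_p^4\to\ell\cup\{0\}$. Let $A$ be the union of the images of $I$. Each point of $\mathcal C$ lies in $A$ with probability $\vartheta=1/(p+1)$. We have
$$N=p^{4K},\qquad m\sim p^{2K+1},\qquad D\sim p^2,\qquad\log N=O(p^{1/3}).$$
Independence of any three lines implies:

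(U) If $x\notin\ell\cup\{0\}$, then $x=b+c$ with $b\in \mathcal C$ and $c\in\ell$ in at most one way.

*Part (a).* If $x\in \mathcal C$, all its representations lie on its own line, and the values of $r_I$ give the claim. If $x\notin \mathcal C\cup\{0\}$, its unordered representations use disjoint pairs of lines by (U). So $r_A(x)/2$ is binomial with parameters $r_{\mathcal C}(x)/2$ and $\vartheta^2$, and its mean is asymptotic to $D/2$. By Chernoff's bound, a relative deviation of $p^{-1/2}$ has probability $e^{-\Omega(p)}=o(1/N)$.

*Part (b).* For $z=0$, all row sums are $p-2$. Let $z\ne0$. If $z$ lies on a line of $\mathcal C$, that line indexes a direct summand of $L_z^A$, which is bounded by (11). Let $\mathcal C'$ be $\mathcal C$ with this line, if any, removed. On $\mathcal C'\times \mathcal C'$ write
$$1_A(z-a-b)=\vartheta L_z^{\mathcal C}(a,b)+Y(a,b).$$
The first matrix is $\succeq-O(Kp)$ by Lemma 7. To bound $Y$, put $c=z-a-b$ and split the entries with $c\in\mathcal C$ into three classes.

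The entries where $c$ and $b$ share a line occur at most once per column, by (U) applied to $z$. Their squares sum to at most $\vartheta q$ in each row. So this part has norm $O(p^{3/2})$. The entries where $c$ and $a$ share a line form its transpose. These two classes are disjoint because $z\notin \mathcal C'\cup\{0\}$.

Group the remaining entries as $\sum_\ell Y_\ell$, according to the line $\ell$ containing $c$. The $Y_\ell$ are independent, symmetric and centered. By (U), each has at most one nonzero entry per row. Hence $\|Y_\ell\|\le1$ and $\sigma^2:=\|\sum_\ell\mathsf EY_\ell^2\|\le\vartheta(q+3)$. The matrix Bernstein inequality (Tropp, 2012) states that
$$\Pr\Big(\big\|\textstyle\sum_\ell Y_\ell\big\|\ge t\Big)\le2N\exp\big(-t^2/(2\sigma^2+2t/3)\big).$$
At $t=p^{7/4}$ this is $o(1/N)$. Restrict to indices in $A$ and take a union bound over $x$ and $z$. Then (a) and (b) hold together with probability tending to $1$. ∎

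## C Proof of Theorem 4

Put $\Lambda=n_0/d_0$, so that $\Lambda\to\infty$ and $\Lambda/d_0\to0$. Rescale by $y_i=x_i/\sqrt h$, and set
$$t_{ij}=y_i\cdot y_j,\qquad\beta_i=t_{ii},\qquad w_i=e^{-\beta_i/2},\qquad k_{ij}=w_iw_je^{t_{ij}},\qquad\epsilon=\frac1{1+h}.$$
Up to a positive factor independent of $i$, the field (2) is
$$-\sum_jk_{ij}(y_j-\epsilon y_i).\tag{13}$$

### C.1 Blocks

Take $(G,A)$ from Proposition 6, and identify $G$ with its group of characters $\chi_a$. For positive weights $\alpha_a=\alpha_{-a}$ on $A$, a *block* is the set of $N$ points
$$y_g=\big(\sqrt{\alpha_a}\,\chi_a(g)\big)_{a\in A},\qquad g\in G,$$
in the real $m$-dimensional space $\{\zeta\in\mathbb C^A:\zeta_{-a}=\bar\zeta_a\}$.

The block has mean zero and squared radius $\beta_\circ=\sum_a\alpha_a$, and $\sum_gy_gy_g^\top$ has eigenvalues $N\alpha_a$. The $\ell$-th entrywise power of its Gram matrix has eigenvectors $\chi_x$ with eigenvalues $\beta_\circ^\ell\rho_\ell(x)$, where $\rho_\ell=N(\alpha/\beta_\circ)^{*\ell}$.

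Suppose that $m\alpha_a/\beta_\circ\to1$ uniformly. Then, uniformly in $x$ and $\ell$,
$$\begin{gathered}\rho_2(0)\sim R,\qquad\rho_2=o(1)\text{ on }A,\qquad\rho_3(0)=o(1),\\ \rho_\ell(x)=1+o(1)\text{ in all other cases with }\ell\ge2,\end{gathered}\tag{14}$$
$$\frac1m\sum_{b\in A}|\rho_\ell(x-b)-1|=o(1)\qquad(x\ne0,\ \ell\ge2).\tag{15}$$
For $\ell=2$, (14) follows from Proposition 6(a). For (15), only $r_A(x)=o(m)$ terms have $x-b\in A$, and a term with $x=b$ contributes $O(R/m)=O(1/D)$. Repeated convolution with $\alpha/\beta_\circ$ gives the higher $\ell$.

### C.2 Existence and Variance

Use two types of block, $\iota=1,2$, with
$$R_1\sim(1-\varphi+\varphi\beta\eta)\Lambda,\qquad R_2\sim R_1/(\beta\eta).$$
Place $\lfloor(1-\varphi)n_0/N_1\rfloor$ identical blocks of type 1 and $\lfloor\varphi n_0/N_2\rfloor$ identical blocks of type 2 in mutually orthogonal subspaces spanning $\mathbb R^d$. If $\varphi=0$, omit type 2 everywhere. Since $m_\iota=R_\iota D_\iota=o(d_0)$, the number of blocks diverges, $n\sim n_0$ and $d\sim d_0$.

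Pairs of particles in different blocks of type 1 form a fraction $(1-\varphi)^2-o(1)>1/2$ of all pairs, and they all have the same distance. So the median rule says exactly that type 1 has squared radius $\beta_1=1$.

Let $\kappa_\iota=N_\iota\sum_{\ell\ge2}\alpha^{*\ell}/\ell!$ and $\mathcal W=\sum_jw_j$. Then (13) vanishes if and only if
$$w_\iota[N_\iota\alpha_a+\kappa_\iota(a)]=\lambda_\iota\quad(a\in A_\iota),\qquad\text{where }\lambda_\iota=\epsilon[\mathcal W+w_\iota\kappa_\iota(0)].\tag{16}$$

Consider the compact convex set of symmetric weights with $\beta_1=1$, $|m_1\alpha_a-1|\le\frac1{10}$ on $A_1$, and $|m_2\alpha_a-\beta|\le\frac1{10}$ on $A_2$. Comparison with uniform weights shows that $\kappa_\iota=O(1)$ on $A_\iota$ and $\kappa_\iota(0)=O(\Lambda)$ throughout this set.

Given such $\alpha$, put $\lambda_1=w_1(N_1+\sum_{a\in A_1}\kappa_1(a))/m_1$. Define $\epsilon$ and $\lambda_2$ by the second relation in (16). Then
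$$\lambda_\iota\asymp\Lambda,\qquad\epsilon\asymp1/d,\qquad\lambda_1-\lambda_2=O(\epsilon\Lambda)=o(1).$$
Define new weights $\alpha'_a=(\lambda_\iota/w_\iota-\kappa_\iota(a))/N_\iota$. On $A_1$ they sum to $1$, and $m_1\alpha'_a=1+o(1)$. On $A_2$,
$$m_2\alpha_a'=\beta e^{(\beta_2-\beta)/2}+o(1).$$
The map $x\mapsto\beta e^{(x-\beta)/2}$ fixes $\beta$ and has slope below $0.8$ when $|x-\beta|\le\frac1{10}$. So $\alpha\mapsto\alpha'$ preserves our set. Brouwer's theorem gives a solution of (16), and we take $h=1/\epsilon-1$. The same estimate shows that $\beta_2\to\beta$ and that $m_\iota\alpha_a/\beta_\iota\to1$ uniformly. By (14),
$$\kappa_\iota(a)=E_3(\beta_\iota)+o(1)\qquad(a\in A_\iota).\tag{17}$$

Summing (16) over all $d$ coordinates gives $\sum_iw_i\beta_i\sim d\,\mathcal W/h$. Therefore
$$v=\frac hd\,\mathbb E\beta_i\sim\frac{\mathbb E\beta_i\cdot\mathbb Ew_i}{\mathbb Ew_i\beta_i},$$
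which is (4). It also follows that $h\le(1+o(1))d$, so $|x_i|^2\le2d$.

For $\varphi=0$ we have $R_1=n/d$, and averaging (16) gives
$$1+h=\frac{n+O(\Lambda)}{n/d+E_3(1)+o(1)}.$$
This is (5), because $v=h/d$ and $1/d\ll d/n$.

Finally, the fourth powers of the cosines between a particle and all the others sum to $\rho_4(0)-1=o(1)$. It remains to prove that this equilibrium is attracting.

### C.3 Moment Tensors

For a displacement $u=(u_i)\in(\mathbb C^d)^n$, put $s_i=y_i\cdot u_i$ and
$$T_\ell u=\frac{d}{d\tau}\Big|_{\tau=0}\sum_iw_i(y_i+\tau u_i)^{\otimes\ell},\qquad U_\ell u=\sum_iw_is_i\,y_i^{\otimes\ell}.$$
Tensors carry the Hermitian Frobenius inner product. Let $\Pi$ be the orthogonal projection onto linear displacements $u_i=By_i$, and $\Pi_0$ the one onto displacements constant on each block. Within a block, they select the frequencies in $A$ and the frequency $0$, respectively.

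For $\ell\ge3$, different blocks contribute orthogonally to both $T_\ell u$ and $U_\ell u$.

**Lemma 8.** *For $u$ supported on one block, with parameters $w$, $\beta_\circ$ and $R$,*
$$\|T_3u\|^2\ge3w^2\beta_\circ^2\big[(1-o(1))|u|^2-|\Pi u|^2+\tfrac R2|\Pi_0u|^2\big],$$
$$\|T_\ell u\|^2\ge\ell w^2\beta_\circ^{\ell-1}\big[(1-o(1))|u|^2-|\Pi_0u|^2\big]\qquad\text{for each fixed }\ell\ge4 .$$
*Moreover, $\|U_\ell u\|^2\le(1+o(1))w^2\beta_\circ^\ell|s|^2$ uniformly in $\ell\ge3$. The same bound holds for $\ell=2$ if $\sum_gs_g=0$.*

*Proof.* The bounds on $U_\ell$ follow from (14). Split $u_g$ into its components inside and orthogonal to the block's subspace. Their images under $T_\ell$ are orthogonal. On the second component, $\|T_\ell u\|^2$ has Fourier multiplier $\ell w^2\beta_\circ^{\ell-1}\rho_{\ell-1}$, and (14) gives the claims.

For the first component write $(u_g)_a=N^{-1/2}\sum_z\xi_{z,a}\chi_{a-z}(g)$, so that $|u|=|\xi|$. Then
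$$\|T_\ell u\|^2=w^2N\sum_z\ \sum_{a_1+\dots+a_\ell=z}\ \prod_j\alpha_{a_j}\Big|\sum_j\frac{\xi_{z,a_j}}{\sqrt{\alpha_{a_j}}}\Big|^2 .$$
All terms are nonnegative. After rescaling each $\xi_{z,a}$ by a factor $1+o(1)$, we may therefore take $\alpha$ uniform, at a relative cost $o(1)$. The contribution of each $z$ is then $w^2\beta_\circ^{\ell-1}$ times
$$\ell\sum_a\rho_{\ell-1}(z-a)|\xi_{z,a}|^2+\frac{\ell(\ell-1)}m\sum_{a,b}\rho_{\ell-2}(z-a-b)\,\bar\xi_{z,a}\xi_{z,b}.$$
By (14), the first sum gives the stated main terms, with $R$ in place of $R/2$. We bound the second sum from below.

For $\ell=3$ we have $\rho_1/m=1_A/D$. By Proposition 6(b), the indices $a,b\ne z$ contribute at least $-o(1)|\xi_{z,\cdot}|^2$. If $z\in A$, its row and column contribute
$$O(\sqrt m/D)\,|\xi_{z,z}|\,|\xi_{z,\cdot}|=o(1)\big(R|\xi_{z,z}|^2+|\xi_{z,\cdot}|^2\big),$$
since $m=RD$.

For $\ell\ge4$, subtract the positive semidefinite matrix with all entries $1/m$ from $\rho_{\ell-2}(z-a-b)/m$. By (15), the remainder has absolute row sums $o(1)$ for $a\ne z$. Its row and column $z$ have norm $O(m^{-1/2})$. So it has norm $o(1)$. ∎

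### C.4 Stability with the Bandwidth Frozen

Let $-H$ be the Jacobian of (13) at the equilibrium, with $\epsilon$ fixed. Using the equilibrium equation,
$$(Hu)_i=\sum_jk_{ij}\big[u_j-\epsilon u_i+(y_j-\epsilon y_i)(y_j\cdot u_i+y_i\cdot u_j-s_j)\big].$$
Let $\mathcal R$ be the space of infinitesimal rotations. Then $H\mathcal R=0$. At every configuration, the field (13) is orthogonal to the infinitesimal rotations of that configuration, because $k_{ij}$ is symmetric. Differentiating this identity shows that the range of $H$ lies in $\mathcal R^\perp$. We prove that all eigenvalues of $H$ on $\mathcal R^\perp$ have positive real part.

The matrix $(k_{ij}-w_iw_j)$ has norm $O(\Lambda)$, and $\sum_jk_{ij}y_j=w_i\lambda_iy_i$. Expanding $e^{t_{ij}}$ and using $\epsilon\Lambda\to0$ gives
$$\langle u',Hu\rangle=\langle T_1u',(T_1-U_1)u\rangle-\epsilon\langle U_1u',T_1u\rangle+\mathcal Q(u',u),\tag{18}$$
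where
$$\mathcal Q(u',u)=\sum_{\ell\ge2}\frac{\langle T_\ell u',(T_\ell-U_\ell)u\rangle}{\ell!}+\sum_i\langle u_i',\Gamma_iu_i\rangle+\epsilon\,\overline{U_0u'}\,U_0u+o(1)|u'||u|,$$
$$\Gamma_i=w_i\Big(\sum_jw_je^{t_{ij}}y_jy_j^\top-\lambda_i\,\mathrm{Id}\Big).$$
Put $\|u\|_*^2=|u|^2+\sum_{\ell\ge2}\|T_\ell u\|^2/\ell!$.

**Lemma 9.** *There is $c>0$ such that, for large $d$ and all $u\in\mathcal R^\perp$, $\operatorname{Re}\mathcal Q(u,u)\ge c\|u\|_*^2$.*

*Proof. The matrices $\Gamma_i$.* Write $e^t=1+t+E_2(t)$ and $c_*=\max_\iota w_\iota E_3(\beta_\iota)$. By (16) and (17),
$$\sum_jw_jy_jy_j^\top-\lambda_i\,\mathrm{Id}\succeq-c_*-o(1).$$
In the character coordinates of the block of $i$, the entries of $\sum_jt_{ij}y_jy_j^\top$ have modulus $N\sqrt{\alpha_a\alpha_b}\,\alpha_{a-b}$. Its absolute row sums are thus $O(r_A(a)/D)=o(1)$. Since $E_2\ge0$, keeping only $j=i$ in the last term gives
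$$\Gamma_i\succeq-w_i(c_*+o(1))\,\mathrm{Id}+w_i^2E_2(\beta_i)\,y_iy_i^\top.\tag{19}$$

*Degree two.* Split $s$ into its block means $\bar s_B$ and a remainder. This splits $U_2u=\bar U+U^\circ$ orthogonally, because constants are eigenvectors of the entrywise squared Gram matrix of each block.

The diagonal block $B$ of $\bar U$ has norm $(1+o(1))wN\beta_\circ|\bar s_B|/\sqrt m$. The diagonal block $B$ of $T_2u$ has trace $2wN\bar s_B$, hence norm at least $2wN|\bar s_B|/\sqrt m$. So $\|\bar U\|\le(\frac34+o(1))\|T_2u\|$. Using $\operatorname{Re}\langle T,T-U\rangle\ge\frac12\|T\|^2-\frac12\|U\|^2$ and Lemma 8,
$$\tfrac12\operatorname{Re}\langle T_2u,(T_2-U_2)u\rangle\ge\tfrac1{10}\|T_2u\|^2-\tfrac14\sum_iw_i^2\beta_i^2|s_i|^2-o(1)|u|^2.\tag{20}$$

*Projections.* The condition $u\in\mathcal R^\perp$ means that $\mathsf M=\sum_iu_iy_i^\top$ is symmetric. Then $T_2u=\mathsf M\mathsf W+\mathsf W\mathsf M$, where $\mathsf W$ acts as $w_\iota$ on the subspaces of type $\iota$. Thus $\|\mathsf M\|\le C\|T_2u\|$. Write $sy=(s_iy_i)_i$. Since all eigenvalues of $\sum_iy_iy_i^\top$ are of order $\Lambda$,
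$$|\Pi u|^2+|\Pi(sy)|^2\le\frac C\Lambda\big(\|T_2u\|^2+\|U_2u\|^2\big)=o(1)\big(\|T_2u\|^2+|u|^2\big).\tag{21}$$
On each block, $|\Pi_0(sy)|^2=|\sum_gs_gy_g|^2/N\le C|s|^2/m$. So $|\Pi_0(sy)|=o(1)|u|$.

*Degrees $\ell\ge3$.* Put $u^{(\ell)}=u-sy/(2\ell)$. Since $U_\ell u=T_\ell(sy)/\ell$,
$$\operatorname{Re}\langle T_\ell u,(T_\ell-U_\ell)u\rangle=\|T_\ell u^{(\ell)}\|^2-\tfrac14\|U_\ell u\|^2,\qquad|u_i^{(\ell)}|^2\ge|u_i|^2-|s_i|^2/\ell .$$
Apply the lower bounds of Lemma 8 for $3\le\ell\le\ell_0$, and discard $\|T_\ell u^{(\ell)}\|^2$ for $\ell>\ell_0$. By (21), the term $|\Pi u^{(3)}|^2$ is absorbed by (20). The terms
$$|\Pi_0u^{(\ell)}|^2\le2|\Pi_0u^{(3)}|^2+o(1)|u|^2$$
are absorbed by $\frac R2|\Pi_0u^{(3)}|^2$. Let $\ell_0\to\infty$ slowly, and add (19) and (20). We obtain
$$\begin{aligned}\operatorname{Re}\mathcal Q(u,u)\ge{}&\sum_iw_i\big[w_iE_2(\beta_i)-c_*\big]|u_i|^2\\&+\sum_iw_i^2\Big[E_2(\beta_i)-\frac{\beta_i^2}4-\Big(\frac1{\beta_i}+\frac14\Big)E_3(\beta_i)\Big]|s_i|^2-o(1)|u|^2 .\end{aligned}$$

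The functions $e^{-b/2}E_2(b)$ and $e^{-b/2}E_3(b)$ increase for $b>0$. Up to $o(1)$, the first bracket is therefore at least
$$e^{-1/2}E_2(1)-e^{-3/4}E_3(3/2)>0.435-0.405>0.$$
The second bracket equals $\beta_i^2/4+(3/4-1/\beta_i)E_3(\beta_i)$. Up to $o(1)$, it is at least $(1-E_3(3/2))/4>0$. Hence $\operatorname{Re}\mathcal Q(u,u)\ge c|u|^2$.

Using $\operatorname{Re}\langle T,T-U\rangle\ge\frac12\|T\|^2-\frac12\|U\|^2$ in every degree instead gives $\operatorname{Re}\mathcal Q(u,u)\ge c\|u\|_*^2-C|u|^2$. A convex combination of the two bounds proves the lemma. ∎

It remains to handle the first two terms of (18). The Gram eigenvalues in C.1 give
$$|U_1u|+\|u\|_*\le C\sqrt\Lambda\,|u|.$$
They also show that $\sum_jE_2(t_{ij})y_jy_j^\top$ has squared Frobenius norm at most $C\Lambda\sum_jt_{ij}^4=O(\Lambda)$. The other parts of $\Gamma_i$ have operator norm $O(1)$, so $\|\Gamma_i\|_{\rm op}=O(\sqrt\Lambda)$.

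Suppose that $Hu=\zeta u$ with $u\in\mathcal R^\perp$, $|u|=1$ and $\operatorname{Re}\zeta\le0$. Put $\mu=T_1u$ and $u'_i=w_i\mu/\sum_jw_j^2$. Then $u'$ is an orthogonal projection of $u$, and
$$T_1u'=\mu,\qquad U_0u'=0,\qquad|u'|\asymp|\mu|/\sqrt n .$$
The preceding bounds, together with $\sum_{\ell\ge2}\|U_\ell u\|^2/\ell!\le C\|u\|_*^2$, give
$$|\mathcal Q(u',u)|\le C\sqrt\Lambda\,|u'|\,\|u\|_*.$$

Since $\operatorname{Re}\langle u',Hu\rangle=\operatorname{Re}\zeta\,|u'|^2\le0$, (18) yields $|\mu|^2\le C(\sqrt\Lambda+\Lambda/\sqrt n)|\mu|$. Thus $|\mu|=O(\sqrt\Lambda)$, and $\sqrt\Lambda\,|u'|=O(\sqrt n/d)=o(1)$. Now test (18) with $u-u'$, which $T_1$ annihilates:
$$0\ge\operatorname{Re}\zeta\,(1-|u'|^2)\ge c\|u\|_*^2-o(1)\|u\|_*-O(\epsilon\Lambda).$$
This is impossible for large $d$, because $\|u\|_*\ge1$. So all eigenvalues of $H$ on $\mathcal R^\perp$ have positive real part.

### C.5 Stability with the Median Bandwidth

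Consider the family of block configurations from C.2, parametrized by the unscaled weights $P_a=h\alpha_a$. For every value of the bandwidth, the SVGD field is tangent to this family. Up to a common positive factor,
$$\frac d{dt}\log P_a=-w_\iota\big\{w_\iota[N_\iota\alpha_a+\kappa_\iota(a)]-\lambda_\iota\big\}.$$
On the family, the median rule is the smooth relation $h=\sum_{a\in A_1}P_a$.

Linearize this system in the variations $\delta_a$ of $\log P_a$. Let $\bar\delta_\iota$ be their $\alpha$-weighted mean over $A_\iota$, and put $\Delta=\bar\delta_2-\bar\delta_1$. Let $\omega$ be the share of type 2 in $\mathcal W$. The variations of $\log h$, $\log\alpha_a$, $\log w_1$ and $\log w_2$ are
$$\bar\delta_1,\qquad\delta_a-\bar\delta_1,\qquad0,\qquad-\beta_2\Delta/2 .$$
By (14), the variation of $\kappa_\iota(a)$ is $O(\|\delta\|_\infty)$. That of $\log\lambda_\iota$ is $-\bar\delta_1-\omega\beta_2\Delta/2+o(\|\delta\|_\infty)$. After rescaling time by $\lambda_1$, the linearization is
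$$\dot\delta_a=-w_\iota(\delta_a+c_\iota\Delta)+o(1)\|\delta\|_\infty,\qquad c_1=\frac{\omega\beta_2}2,\quad c_2=-\frac{(1-\omega)\beta_2}2.$$
When $\varphi=0$, the term $c_\iota\Delta$ is absent.

Without the error term, $\delta_a-\bar\delta_\iota$ decays at rate $w_\iota$. The pair $(\bar\delta_1,\bar\delta_2)$ solves a linear system with determinant $w_1w_2(1-\beta_2/2)$ and trace at most $-(w_1+w_2)(1-\beta_2/2)$. Since $\beta_2\le\frac32+o(1)$, the decay is exponential in the sup norm, uniformly in $d$. It therefore survives the error term. So the linearization $J_\parallel$ on the family is Hurwitz, meaning that all its eigenvalues have negative real part.

Now fix a large $d$. The particles span $\mathbb R^d$, so nearby configurations modulo rotations form a smooth manifold. Choose coordinates $(\delta,u)$ on it, centered at the equilibrium, in which our family is $\{u=0\}$. The family is invariant for every bandwidth, and the median is Lipschitz. Therefore (2) takes the form
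$$\dot u=J_\perp u+O(|\delta|^2+|u|^2),\qquad\dot\delta=J_\parallel\delta+O(|u|+|\delta|^2).$$
Here $J_\perp$ is a diagonal block of the block-triangular Jacobian at frozen bandwidth, so it is Hurwitz by C.4.

Let $V_\parallel$ and $V_\perp$ be quadratic Lyapunov functions for these two matrices. For large $L$, the function $V_\parallel(\delta)+LV_\perp(u)$ decays exponentially near the origin. The speed $|F(X)|$ is bounded by a constant times $|(\delta,u)|$. Hence every nearby trajectory has length at most a constant times its initial distance, and converges exponentially to a rotated copy of the equilibrium. The equilibrium is attracting, which completes the proof of Theorem 4. ∎
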